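# How Many Labels Does a Distance Need to Dualize a Similarity?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Emms and Franco-Penya showed that the orderings induced by an alignment similarity on sequences or trees cannot always be reproduced by an alignment distance on the same data. We ask what remains of this separation if each object may first be recoded, in any way, as a tree of at most proportional size over new labels. The cost-table is free, and self-comparisons are ignored. For sequences of length at most $n$ we show the following. (1) With a metric cost-table, reproducing even the strict neighbour comparisons of longest common subsequence (LCS) similarity on four letters takes at least $2^{n^{1/7-o(1)}}$ labels. The exponent tends to $1/3$ for larger input alphabets. (2) For every symmetric similarity table with positive match scores on at least two letters, making a metric-table distance equal to a constant minus the similarity takes $2^{\Omega(\sqrt n)}$ labels, and $2^{O(\sqrt n)}$ suffice. (3) If the table may charge for matching equal labels, $O(\log\log n)$ labels suffice for every symmetric similarity table. This is optimal for reproducing the pair-ordering of LCS with its ties.

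## 1 DISTANCE, SIMILARITY AND RECODING

Sequences and trees can be compared by maximising an alignment score or by minimising an alignment cost. Emms and Franco-Penya (2012) proved that the first approach is the more expressive. There is a similarity whose ranking of pairs no distance reproduces (their Theorem 5). There is also one whose ranking of neighbours no distance with equal insertion and deletion costs reproduces (their Theorem 6).

In both theorems only the cost-table is open to choice. Someone who wants a distance, perhaps in order to use a metric index, can also change the representation by enriching labels, adding nodes or rewriting each object entirely. We measure how far the two theorems extend to this setting by counting the labels that the new representation needs. Section 1.1 states the questions and answers, sections 2 to 4 give the proofs, and section 5 compares the results with earlier work.

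Trees are ordered and labelled, $|S|$ is the number of nodes of $S$, and a sequence is a vertical tree. A *mapping* is a partial one-to-one correspondence between the nodes of two trees that preserves ancestry and left-to-right order (Tai, 1979). A table has an entry $C(x,y)$ for pairing labels $x$ and $y$. It also has entries $C(x,\lambda)$ and $C(\lambda,y)$ for an unpaired source node (a deletion) and an unpaired target node (an insertion).

**Definition 1** (distance). *For a non-negative table $C^\Delta$, the distance $\Delta(S,T)$ is the minimum over mappings of the sum of the pairing, deletion and insertion entries. The table is* metric *if it is a metric on the labels together with $\lambda$.*

**Definition 2** (similarity). *For a table $C^\Theta$ with non-negative deletion and insertion entries, the similarity $\Theta(S,T)$ is the maximum over mappings of the pairing entries minus the deletion and insertion entries.*

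All similarity tables in this paper are symmetric, over a fixed finite alphabet $\Sigma$. We write $\gamma(x)=C^\Theta(x,\lambda)=C^\Theta(\lambda,x)$.

**Example 1** (LCS). Let $C^\Theta(x,x)=1$ for $x\in\Sigma$, and let all other entries be $0$. On sequences, $\Theta$ is the length of a longest common subsequence.

**Example 2** (base pairing). Let $\Sigma=\{\mathtt A,\mathtt C,\mathtt G,\mathtt U\}$. Pairing $\mathtt A$ with $\mathtt U$, or $\mathtt C$ with $\mathtt G$, scores $1$. All other entries are $0$.

It is convenient to describe a distance by what a mapping saves over deleting and inserting everything. The *saving* of a pair is
$$\omega(x,y)=C^\Delta(x,\lambda)+C^\Delta(\lambda,y)-C^\Delta(x,y),$$
and $W(X,Y)$ is the largest total saving of a mapping from $X$ to $Y$. When $C^\Delta(x,\lambda)=C^\Delta(\lambda,x)$ for every $x$, we call this number the *mass* $g(x)$. Extending $g$ to sets of nodes by summation,
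$$\Delta(X,Y)=g(X)+g(Y)-W(X,Y).\tag{1}$$
In the same way, put $v(x,y)=\max\{0,\,C^\Theta(x,y)+\gamma(x)+\gamma(y)\}$, and let $V(S,T)$ be the largest total $v$-weight of a mapping. Then
$$\Theta(S,T)=V(S,T)-\gamma(S)-\gamma(T).\tag{2}$$

These definitions apply unchanged to ordered forests. Any set of nodes *induces* a forest, which inherits ancestry and order. A mapping into an induced forest is also a mapping into the whole, with the same saving.

For a metric table, $\omega(x,x)=2g(x)$ and $\omega(x,y)\le 2g(y)$. We also use the standard fact that $\Delta$ is then a metric on forests, the triangle inequality following by composition of mappings (Tai, 1979; Zhang and Shasha, 1989).

### 1.1 Order-equivalence Notions under Recoding

**Definition 3** (recoding). *Let $\kappa,p$ be positive integers. A* $(\kappa,p)$-recoding with $k$ labels *of a set $\mathcal D$ of trees consists of a distance table on $k$ labels and a map $f$ from $\mathcal D$ to trees over those labels, with $|f(S)|\le\kappa|S|^p$. It is* linear *if $p=1$, and* metric *if its table is. Write $\Delta_f(S,T)=\Delta(f(S),f(T))$.*

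Both the map and the table may depend on $\mathcal D$. The map need not be local or efficiently computable, and the entries are arbitrary non-negative reals. Usually $\mathcal D$ will be $\Sigma^{[m,n]}$, the set of sequences with length between $m\ge1$ and $n$.

**Definition 4** (duals). *Considering only pairs of distinct members of $\mathcal D$, a recoding is*

- *a* weak N-dual *of $\Theta$ if $\Theta(S,T)>\Theta(S,T')\Rightarrow\Delta_f(S,T)<\Delta_f(S,T')$;*
- *an* N-dual *if this implication is an equivalence;*
- *a* P-dual *if $\Theta(S,T)>\Theta(S',T')\Leftrightarrow\Delta_f(S,T)<\Delta_f(S',T')$;*
- *an* affine dual *if $\Delta_f(S,T)=K-\Theta(S,T)$ for a constant $K$.*

Each condition implies the ones above it. The middle two adapt the neighbour- and pair-duality of Emms and Franco-Penya, and they preserve ties. A weak N-dual may break ties as it likes. Self-comparisons are left out because a metric gives them all the value zero.

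There are two questions.

- **Metric tables.** How many labels does a dual need if its table must be metric?
- **General tables.** How many does it need under the weaker conditions on tables in the two theorems of Emms and Franco-Penya?

Table 1 gives the answers. Implicit constants may depend on the similarity table, $\kappa$ and $p$. Each lower bound also holds on any set of trees that contains the sequences concerned.

*Table 1: Labels needed by a linear recoding of $\Sigma^{[1,n]}$, for fixed $\kappa\ge4$ and $\sigma=|\Sigma|\ge2$.*

| Similarity | Distance table | Duality | Necessary | Sufficient | Theorems |
|---|---|---|---|---|---|
| base pairing | metric | any of the four | $2^{\Omega(n)}$ | $2^{O(n)}$ | 2 |
| LCS, $\sigma\ge4$ | metric | any of the four | $2^{n^{(\sigma-3)/(3\sigma-5)-o(1)}}$ | $2^{O(\sqrt n)}$ | 6, 7 |
| all $C^\Theta(x,x)>0$ | metric | affine | $2^{\Omega(\sqrt n)}$ | $2^{O(\sqrt n)}$ | 7 |
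| LCS | arbitrary | P | $\Omega(\log\log n)$ | $O(\log\log n)$ | 8, 9 |
| LCS | equal insertion and deletion costs | N | $\Omega(\log\log n)$ | $O(\log\log n)$ | 8, 9 |

Throughout, $b=\lceil\log_2(8k)\rceil$. There are at most $4^j$ ordered forest shapes with $j$ nodes, so for every real $t\ge0$,
$$\#\{\text{forests with at most }t\text{ nodes over }k\text{ labels}\}\le(8k)^t\le2^{bt}.\tag{3}$$

## 2 A FOUR-POINT INEQUALITY

A small tree can be aligned with only a small part of a large one. Among many large trees, two will therefore look the same from any two given small trees. The same two can be made to share some further heavy nodes as well. A metric table matches those nodes free of charge, and this pulls the two large trees together.

**Lemma 1.** *Fix a metric table on $k$ labels and positive integers $t,N$. Let $A,B$ be trees with at most $t$ nodes each. Any list of more than $2^{3bt}$ trees, each with at most $N$ nodes, has entries $X,X'$ at different positions such that*
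$$\Big(1+\frac tN\Big)\Delta(X,X')+\Delta(A,B)\le\Delta(A,X)+\Delta(B,X').$$

**Proof of Lemma 1.** For each entry $X$, fix optimal mappings from $A$ and from $B$ to $X$. Let $H$ be the set of nodes of $X$ paired by either mapping. Let $G$ consist of the $t$ heaviest remaining nodes, or all of them if fewer than $t$ remain. The forest $Z$ induced by $H\cup G$ has at most $3t$ nodes.

By (3), two entries $X,X'$ have the same $Z$. Name them so that $g(X)\ge g(X')$, and let $H,G$ refer to $X$. By construction,
$$W(A,X)=W(A,H),\qquad W(B,X')=W(B,Z)=W(B,X)=W(B,H).$$
By (1), the inequality $\Delta(A,B)\le\Delta(A,H)+\Delta(H,B)$ therefore reads
$$W(A,X)+W(B,X')\le W(A,B)+2g(H).$$
Pairing the two copies of $Z$ gives $W(X,X')\ge2g(H)+2g(G)$. Combining these and using (1) again,
$$\Delta(X,X')+\Delta(A,B)+2g(G)\le\Delta(A,X)+\Delta(B,X').$$
Every node of $X$ outside $Z$ has mass at most $g(G)/t$. Hence
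$$\Delta(X,X')\le2\big(g(X)-g(Z)\big)\le 2Ng(G)/t,$$
and the lemma follows. □

For Example 2 this already rules out everything but an exponential alphabet.

**Theorem 2.** *Every metric $(\kappa,p)$-recoding that is a weak N-dual of base pairing on $\Sigma^{[1,n]}$ has $b\ge(n-2)/(3\kappa)$. Conversely, every symmetric similarity table has a linear metric affine dual on $\Sigma^{[1,n]}$ with $2^{O(n)}$ labels.*

**Proof of Theorem 2.** Suppose $n-2>3b\kappa$. Apply Lemma 1, with $A=f(\mathtt U)$, $B=f(\mathtt G)$ and $t=\kappa$, to the codes of the sequences $\mathtt{AC}x$ with $x\in\{\mathtt A,\mathtt C\}^{n-2}$. For two of these sequences $T\ne T'$,
$$\Delta_f(T',T)+\Delta_f(\mathtt U,\mathtt G)\le\Delta_f(T',\mathtt G)+\Delta_f(\mathtt U,T).$$
The pairs on the left have similarity $0$, and those on the right have similarity $1$. Weak N-duality at $T'$ and at $\mathtt U$ gives the opposite strict inequality, a contradiction.

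For the converse, code each sequence as a single node with its own label. Give distinct labels the cost $K-\Theta(S,T)$, equal labels the cost $0$, and every label the mass $K$. For large $K$ the non-zero entries lie within a factor of two of each other, so the table is metric and $\Delta_f=K-\Theta$ on distinct pairs. □

The converse shows that the metric axioms alone are no obstacle to duality. What is at issue is whether the metric can be obtained by aligning short codes over few labels.

## 3 NEIGHBOUR ORDERING BY A METRIC TABLE

Theorem 2 uses many long sequences with no similarity to each other, and LCS has no such family. Indeed, on sequences of a single length LCS is dualized by the ordinary insertion–deletion metric, with no recoding. We show that a wide range of lengths changes this.

In Lemmas 3 to 5, $\Sigma=\{0,1,\#_1,\dots,\#_d\}$ with $d\ge2$, and $\Theta$ is LCS. The map $f$ is a metric $(\kappa,p)$-recoding that is a weak N-dual on $\Sigma^{[m,n]}$.

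We first show that $\Delta_f$ is nearly a decreasing function $h$ of $\Theta$. Lemma 1 forces $h$ to fall at a certain rate, and a second counting argument prevents it from falling quickly. The two are compatible only if $b$ is large.

### 3.1 The Distances Must Fall

Write $e=\#_d$, and put
$$h(\theta)=\Delta_f(e^\theta,e^{\theta+1})\qquad(m\le\theta<n).$$
Weak N-duality at $e^{\theta+1}$ shows that $h$ is strictly decreasing. In particular, $h(\theta)>0$ for $\theta\le n-2$.

**Lemma 3.** *Let $S\ne T$ be in $\Sigma^{[m,n]}$, and put $\theta=\Theta(S,T)$. Suppose that $m+3\le\theta<|S|\le n/3$, and that $S$ has fewer than $\theta$ occurrences of $e$. Then*
$$h(\theta+3)<\Delta_f(S,T)<h(\theta-3).$$

**Proof of Lemma 3.** For $0\le j\le|S|$, let $Y_j$ be the first $j$ letters of $S$, followed by enough copies of $e$ to make exactly $\theta+2$ occurrences of $e$ in all. Then $Y_{j+1}$ arises from $Y_j$ by inserting at most one letter. So $\Theta(S,Y_j)$ rises in steps of at most one, from a value below $\theta$ to $|S|>\theta$.

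Choose $Y,Y'$ among these sequences with $\Theta(S,Y)=\theta-1$ and $\Theta(S,Y')=\theta+1$. Consider the chains
$$T,\ S,\ Y,\ e^{\theta-2},\ e^{\theta-3}\qquad\text{and}\qquad T,\ S,\ Y',\ e^{\theta+3},\ e^{\theta+4}.$$
All terms lie in $\Sigma^{[m,n]}$. Consecutive terms are distinct: $T\ne S$ by assumption, and the other consecutive terms differ in their numbers of $e$'s.

The similarities of consecutive terms are $\theta,\theta-1,\theta-2,\theta-3$ in the first chain, and $\theta,\theta+1,\theta+2,\theta+3$ in the second. By symmetry and weak N-duality at each interior term, the distances strictly increase along the first chain and strictly decrease along the second. □

**Lemma 4.** *Let $s\ge m+3$ be an integer, and suppose that $i=6\kappa bs^p$ is at most $n/3$. Then*
$$h(s-3)>\big(1+(s/i)^p\big)\,h(i+2).$$

**Proof of Lemma 4.** Take $A=f(0^s)$, $B=f(1^s)$, $t=\kappa s^p$ and $N=\kappa i^p$. There are $2^{i-2s}>2^{3bt}$ binary sequences of length $i$ that begin with $0^s1^s$. By Lemma 1, two of them, $T\ne T'$, satisfy
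$$\big(1+(s/i)^p\big)\Delta_f(T,T')+\Delta_f(0^s,1^s)\le\Delta_f(0^s,T)+\Delta_f(1^s,T').$$
Weak N-duality at $0^s$ gives $\Delta_f(0^s,T)<\Delta_f(0^s,1^s)$. Lemma 3 gives $\Delta_f(T',1^s)<h(s-3)$. Since $s\le\Theta(T,T')\le i-1$, it also gives $\Delta_f(T,T')>h(i+2)$. Substituting these three bounds proves the lemma. □

### 3.2 The Distances Cannot Fall Quickly

A long sequence can serve as a dictionary whose entries are looked up by short subsequences. Its code is close to the codes of these subsequences, so it has only a limited number of heavy nodes. If these are too few to record the dictionary, then some failed look-up costs hardly more than a successful one.

**Lemma 5.** *Let $r\ge16$ and $\theta\ge8m+28dr$ be integers with $\theta r^d\le n/3$. Suppose that*
$$\varepsilon=32\kappa b\,\theta^{p-1}/r^d\le1.$$
*Then there is an integer $\varphi$ with*
$$m\le\varphi\le\Big(1-\frac1{4dr}\Big)(\theta-3)\qquad\text{and}\qquad h(\varphi)<(1+\varepsilon)\,h(\theta-3).$$

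**Proof of Lemma 5.** Put $u=\lfloor\theta/(2dr)\rfloor$ and $\ell=\theta-du(r-1)$. The hypotheses give
$$\ell\ge\frac\theta2,\qquad u\le\frac{\ell}{32},\qquad u-6\ge\frac{\theta}{4dr},\qquad du(r-1)\ge\frac\theta8\ge m+3.\tag{4}$$

*Codewords.* A binary word of length $\ell$ has LCS at least $\ell-u$ with at most $\binom{\ell}{u}^22^u$ binary words of that length. Since $u\le\ell/32$, the entropy bound on binomial coefficients makes this at most $2^{\ell/2}$. Greedy selection therefore gives a set $\mathcal C$ of at least $2^{\ell/2}\ge2^{\theta/4}$ words of length $\ell$, with pairwise LCS below $\ell-u$.

*Dictionaries.* A block of level $0$ is a word of $\mathcal C$. A block of level $j$ consists of $r$ blocks of level $j-1$, numbered from $0$, with a separator $\#_j^u$ between consecutive ones. The codewords in a block of level $d$ thus have addresses $a=(a_d,\dots,a_1)\in\{0,\dots,r-1\}^d$.

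For each function $F$ from addresses to $\mathcal C$, let $U_F$ be the block of level $d$ with $F(a)$ at address $a$. Then $\theta<|U_F|\le\theta r^d$, and $U_F$ has exactly $u(r-1)$ occurrences of $e$.

For $x\in\mathcal C$, define a *probe* of length $\theta$ by
$$Q(a,x)=\#_d^{ua_d}\cdots\#_1^{ua_1}\ x\ \#_1^{u(r-1-a_1)}\cdots\#_d^{u(r-1-a_d)}.$$
Its separators direct $x$ to address $a$. As verified in the Appendix,
$$\begin{aligned}\Theta(Q(a,x),U_F)&=\theta&&\text{if }x=F(a),\\ du(r-1)\le\Theta(Q(a,x),U_F)&\le\theta-u&&\text{if }x\ne F(a).\end{aligned}\tag{5}$$
By (4) and $d\ge2$, Lemma 3 applies in both cases with $S=U_F$.

*Heavy nodes.* Put $\eta=h(\theta-3)>0$ and $\mu=16\eta b/(\theta r^d)$. Call a node *heavy* if its mass exceeds $\mu$.

For any $F$ and any probe $Q=Q(a,F(a))$, Lemma 3 gives $\Delta_f(Q,U_F)<\eta$. An optimal mapping inserts all but at most $\kappa\theta^p$ nodes of $f(U_F)$. Using $\varepsilon\le1$, the number of heavy nodes in $f(U_F)$ is therefore at most
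$$\kappa\theta^p+\frac\eta\mu\le\frac{\theta r^d}{32b}+\frac{\theta r^d}{16b}<\frac{\theta r^d}{4b}.$$
There are at least $2^{\theta r^d/4}$ functions $F$. By (3), there are $F\ne F'$ such that the heavy nodes of $f(U_F)$ and of $f(U_{F'})$ induce the same forest. Name them so that $g(f(U_{F'}))\le g(f(U_F))$.

*A cheap failed look-up.* Choose $a$ with $F(a)\ne F'(a)$, and let $Q=Q(a,F(a))$. From an optimal mapping of $f(Q)$ to $f(U_F)$, discard the pairs whose target is not heavy. Each discarded pair saved at most $2\mu$, so the loss is at most $2\mu\kappa\theta^p=\varepsilon\eta$. The remaining pairs transfer to $f(U_{F'})$. By (1),
$$\Delta_f(Q,U_{F'})\le\Delta_f(Q,U_F)+\varepsilon\eta<(1+\varepsilon)\eta.$$
On the other hand, (5) and Lemma 3 give $\Delta_f(Q,U_{F'})>h(\theta-u+3)$. By (4), $\varphi=\theta-u+3$ lies in the required range. □

### 3.3 The Lower Bound

**Theorem 6.** *Let a metric $(\kappa,p)$-recoding with $k$ labels be a weak N-dual of LCS on $\Sigma^{[m,n]}$, where $\sigma=|\Sigma|$, $\kappa$ and $p$ are fixed.*

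*(i) If $p=1$ and $\sigma\ge4$, then as $n/m\to\infty$,*
$$\log k\ge(n/m)^{\frac{\sigma-3}{3\sigma-5}-o(1)}.$$

*(ii) If $m=1$ and $\sigma\ge2p^2+4$, then $\log k=\Omega\big(n^{1/(2p^2+p+3)}\big)$.*

**Proof of Theorem 6.** Take $d=\sigma-2$ in (i). In (ii), restrict to a sub-alphabet and take $d=2p^2+2$. For an integer $r\ge16$, put
$$s=8m+28dr,\qquad i=6\kappa bs^p,\qquad\bar\varepsilon=32\kappa b(i+5)^{p-1}/r^d.$$
We claim that $n\ge3(i+5)r^d$ implies
$$r^{d-1}<320\,d\kappa b\,(i+5)^{p-1}(i/s)^p\ln(2i/s).\tag{6}$$

This is immediate if $\bar\varepsilon>1$, so assume $\bar\varepsilon\le1$. Start from $\varphi_0=i+2$. While $\varphi_j>s-3$, apply Lemma 5 with $\theta=\varphi_j+3$ to obtain $\varphi_{j+1}$. The process stops after
$$J\le1+4dr\ln\frac{i+2}{s-3}\le5dr\ln(2i/s)$$
steps, and it gives $h(s-3)\le h(\varphi_J)\le\exp(J\bar\varepsilon)\,h(i+2)$. Comparing with Lemma 4,
$$J\bar\varepsilon>\ln\big(1+(s/i)^p\big)\ge\tfrac12(s/i)^p,$$
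which yields (6). Hence every $r\ge16$ that violates (6) gives the bound $n<3(i+5)r^d$.

(i) Here $i/s=6\kappa b$, so the right side of (6) is $O(b^2\log b)$, independently of $r$ and $m$. Some $r=O\big((b^2\log b)^{1/(d-1)}\big)$ violates (6). Since $s=O(mr)$,
$$n/m=O\big(b\,r^{d+1}\big)=O\big(b^{(3d+1)/(d-1)}\log^3b\big).$$
As $b\le\log_2k+4$, this is the assertion.

(ii) For $r\ge\max\{b,16\}$ we have $s=O(r)$, $i=O(r^{p+1})$ and $i/s=O(r^p)$. The right side of (6) is then $O(r^{2p^2}\log r)$, and the left side is $r^{2p^2+1}$. Some $r=O(b)$ violates (6), and so $n=O(b^{p+1+d})$. □

**Remark.** Part (i) depends only on the ratio of the lengths, so it is not an effect of very short sequences. It also covers padding. If codes may have size $\kappa\max\{|S|,m\}$, then a bounded number of labels forces $m=\Omega(n)$.

## 4 AFFINE DUALITY AND PAIR ORDERING

### 4.1 Metric Tables

An affine dual reproduces every neighbour- and pair-ordering of distinct objects. For these duals the order of $\log k$ can be determined, whatever the gap penalties.

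**Theorem 7.** *Let $C^\Theta$ be symmetric, with $|\Sigma|\ge2$ and $C^\Theta(x,x)>0$ for every $x\in\Sigma$.*

*(i) For fixed $\kappa$, every linear metric affine dual on $\Sigma^{[1,n]}$ has $2^{\Omega(\sqrt n)}$ labels.*

*(ii) There is a metric affine dual on $\Sigma^{[1,n]}$ with $2^{O(\sqrt n)}$ labels, in which each $f(S)$ is a sequence of length at most $4|S|$.*

**Proof of Theorem 7(i).** Let $\Delta_f=K-\Theta$, and take distinct letters $x,y$. Distances are non-negative, so $K\ge\Theta(x^n,x^{n-1})=\Omega(n)$.

Put $i=3b\kappa+1$. If $i>n$, there is nothing to prove. Otherwise apply Lemma 1, with $A=f(x)$, $B=f(y)$, $t=\kappa$ and $N=\kappa i$, to the codes of the words in $\{x,y\}^i$. For some $T\ne T'$,
$$\frac{K-\Theta(T,T')}{i}\le\Theta(T,T')+\Theta(x,y)-\Theta(x,T)-\Theta(y,T').$$
Every similarity here is $O(i)$ in absolute value. So $K=O(i^2)$, and $b=\Omega(\sqrt n)$. □

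For (ii), equations (1) and (2) show what is needed. The mass of $f(S)$ should be $\gamma(S)$ plus a constant, and $W(f(S),f(T))$ should be $V(S,T)$ plus a constant.

Filler nodes can supply the mass, but equal filler labels in different codes create unwanted savings. We make such coincidences rare by colouring the nodes with a polynomial code (Reed and Solomon, 1960). We then arrange the blocks so that the remaining coincidences never improve on the intended mapping.

**Proof of Theorem 7(ii).** Rescale so that $v\le1$, and let $v_0=\min_xv(x,x)>0$. By Theorem 2 we may assume that $n$ is large. Put
$$\beta=\lceil\sqrt n\rceil,\qquad q=2^\beta,\qquad D_i=\lfloor i\log_2|\Sigma|/\beta\rfloor,\qquad N=D_n+1=O(\sqrt n).$$
Since $q^{D_i+1}\ge|\Sigma|^i$, the sequences $S$ of length $i$ can be given distinct polynomials $P_S$ over $\mathbb F_q$ of degree at most $D_i$. Fix distinct elements $\xi_1,\dots,\xi_{4n}$ of $\mathbb F_q$.

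Call $S$ *long* if $|S|\ge c_0\sqrt n$, where the constant $c_0$ is chosen below. Two long sequences are in the same *class* if they have the same letter counts. Every other sequence forms a class by itself.

*The codes.* A long sequence $S$ of length $i$ is coded as the concatenation of blocks
$$\mathsf L\ \ \mathsf A\ \ \mathsf Z\ \ \mathsf F\ \ {*}\ \ \mathsf B\ \ \mathsf R.$$
Any other sequence, of length $i$, is coded as $\mathsf F\,{*}\,\mathsf B$. Every label records its block name and the class of $S$. Table 2 gives the rest. The *colour* of position $j$ of $f(S)$ is the pair $(j,P_S(\xi_j))$.

*Table 2: The blocks of a code.*

| Block | Length | Mass of each node | The label also records |
|---|---|---|---|
| $\mathsf L,\mathsf R$ | $N$ | $1$ | the colour |
| $\mathsf A,\mathsf B$ | $i$ | $1$ | the colour and the corresponding letter of $S$ |
| $\mathsf Z$ | $N$ | $2$ | nothing |
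| $\mathsf F$ | $i$ | $\psi$ | the colour |
| $*$ | $1$ | $4N$ | nothing |

Choose $\psi$ so that $g(f(S))=8N+3n+\gamma(S)$. Then $\psi$ depends only on the class, and $1\le\psi=O(n/i)$. For large $c_0$, every code has length at most $4i$. There are $2^{O(\sqrt n)}$ classes with $O(nq)$ labels each, hence $2^{O(\sqrt n)}$ labels in all.

*The table.* Set $\omega(x,x)=2g(x)$. Between distinct labels the saving is symmetric, and it is zero except in these cases:

- (a) Within a class, the $\mathsf Z$-label and an $\mathsf L$- or $\mathsf R$-label save $2$.
- (b) Within a class, an $\mathsf A$-label with letter $x$ and a $\mathsf B$-label with letter $y$ save $v(x,y)$.
- (c) Between classes, two $*$-labels save $4N$, and two $\mathsf B$-labels with letters $x,y$ save $v(x,y)$.

The Appendix checks that these masses and savings define a metric table. We claim that
$$W(f(S),f(T))=4N+V(S,T)\qquad\text{for }S\ne T.\tag{7}$$
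By (1) and (2), this gives $\Delta_f(S,T)=12N+6n-\Theta(S,T)$, as required.

If $S$ and $T$ are in different classes, only the pairs in (c) save anything. Since $*$ precedes $\mathsf B$ in both codes, (7) holds.

Now let $S\ne T$ be in the same class, so that both are long and of the same length $i$. Pair the blocks $\mathsf L,\mathsf A,\mathsf Z$ of $f(S)$ with the blocks $\mathsf Z,\mathsf B,\mathsf R$ of $f(T)$ respectively, each optimally. This saves $2N+V(S,T)+2N$.

To see that no mapping does better, take one in which every pair has a positive saving. Call a pair of equal coloured labels a *coincidence*. The polynomials $P_S$ and $P_T$ agree at no more than $D_i$ points, so there are at most $D_i<N$ coincidences.

*Case 1: no pair is of type (b).* Pairs involving $\mathsf Z$ save $2$ for each $\mathsf Z$-node they use, hence at most $4N$ in all. The two $*$-nodes save at most $8N$, and the coincidences at most $2\psi D_i=O(\sqrt n)$. The total is at most $4N+c_1\sqrt n$, with $c_1$ independent of $c_0$.

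Pairing the occurrences of a most frequent letter shows that $V(S,T)\ge v_0i/|\Sigma|$. This is at least $c_1\sqrt n$ once $c_0$ is large enough.

*Case 2: some pair is of type (b).* By symmetry, suppose that it joins $\mathsf A$ in $f(S)$ to $\mathsf B$ in $f(T)$. Every earlier pair then has its source in $\mathsf L$ or $\mathsf A$, and every later pair has its target in $\mathsf B$ or $\mathsf R$. The pairs from $\mathsf A$ to $\mathsf B$ save at most $V(S,T)$ together.

Each other earlier pair saves $2$. It is a pair from $\mathsf L$ to $\mathsf Z$, a coincidence in $\mathsf L$, or a coincidence in $\mathsf A$. There are at most $N$ such pairs, for the following reason.

- If there is no coincidence in $\mathsf A$, all of them have their source in $\mathsf L$.
- If there is a coincidence in $\mathsf A$, it would cross any pair from $\mathsf L$ to $\mathsf Z$. So all of them are coincidences.

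Likewise, each other later pair saves $2$, and is a pair from $\mathsf Z$ to $\mathsf R$ or a coincidence in $\mathsf R$ or $\mathsf B$. Without a coincidence in $\mathsf B$, all of them have their target in $\mathsf R$. With one, pairs from $\mathsf Z$ to $\mathsf R$ are excluded. Again there are at most $N$.

The total is at most $4N+V(S,T)$, which proves (7). □

### 4.2 Tables That Charge for Matches

Definition 1 allows $C^\Delta(x,x)>0$. With that freedom filler causes no unwanted savings, and the only remaining task is to make up its mass from a few denominations.

**Theorem 8.** *For every symmetric similarity table and every $n\ge4$, the trees with at most $n$ nodes have an affine dual with $|f(S)|\le3|S|$ and at most $|\Sigma|+2\lceil\log_2\log_2n\rceil+1$ labels. Its table is symmetric, has positive entries and satisfies the triangle inequality. The identity $\Delta_f=K-\Theta$ also holds for self-comparisons.*

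**Proof of Theorem 8.** Rescale so that $v\le1$. Put $J=\lceil\log_2\log_2n\rceil$ and $L_j=2^{2^j}$. Give each $x\in\Sigma$ the mass $1+\gamma(x)$. Add $2J+1$ labels with the masses
$$1,\qquad L_0,\dots,L_{J-1},\qquad L_J-L_0,\dots,L_J-L_{J-1}.$$
Let $\omega=v$ on $\Sigma\times\Sigma$. Let $\omega=0$ whenever a new label is involved, even if it is paired with itself. Since $0\le\omega(x,y)\le\min\{g(x),g(y)\}$, the table has the stated properties.

Given $S$ with $i$ nodes, take the least $j$ with $i\le L_j$, and write
$$L_J-i=(L_J-L_j)+(L_j-i).$$
The first term takes at most one new node. If $j=0$, so does the second. If $j>0$, the second term has at most two digits in base $L_{j-1}<i$, so it takes at most $2(i-2)$ nodes of masses $L_{j-1}$ and $1$.

Form $f(S)$ by placing these at most $2i$ nodes in a chain above the root. Then $g(f(S))=L_J+\gamma(S)$ and $W(f(S),f(T))=V(S,T)$. Hence $\Delta_f=2L_J-\Theta$. □

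This table fails to be metric only in charging for matches. The next theorem shows that its size is optimal up to a constant factor, within the two classes of tables considered by Emms and Franco-Penya.

**Theorem 9.** *Fix $\kappa$. Suppose that a linear recoding of $\{0,1\}^{[1,n]}$ with $k$ labels is either*

*(i) a P-dual of LCS, or*

*(ii) an N-dual of LCS with $C^\Delta(x,\lambda)=C^\Delta(\lambda,x)$ for all $x$.*

*Then $k=\Omega(\log\log n)$.*

**Proof of Theorem 9.** For $2\le i<n$, let $\mathcal X_i$ be the set of words of length $i$ that begin with $0$ and end with $1$.

*A conserved quantity.* For each $T\in\mathcal X_i$, fix two optimal mappings. The first goes from $f(0)$ to $f(T0)$. The second goes from $f(T)$ to $f(0)$ in case (i), and from $f(0)$ to $f(T)$ in case (ii). All these pairs have similarity $1$, and ties are preserved. So the combined cost $K$ of the two mappings is independent of $T$ and $i$.

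The mappings use only table entries with an argument that is $\lambda$ or a label of $f(0)$. Let $\mathbf c$ be the vector of the strictly positive entries of this kind, and let $D\le2k(\kappa+1)$ be its dimension. Let $z(T)\in\mathbb N^D$ count their uses. Then
$$z(T)\cdot\mathbf c=K.\tag{8}$$
Put $M_i=\max_{T\in\mathcal X_i}\|z(T)\|_1$. Counting nodes gives $M_i\le\kappa(2i+3)$.

*The counts must grow.* Consider the nodes of $f(T)$ with positive deletion cost and the nodes of $f(T0)$ with positive insertion cost. Together there are at most $M_i+2\kappa$ of them, and every pair with a positive saving contains one.

Thus some optimal mapping from $f(T)$ to $f(T0)$ has at most $M_i+2\kappa$ pairs. Describe it by the forest it pairs off, with each node labelled by a pair of labels. By (3), there are at most $2^{2b(M_i+2\kappa)}$ descriptions.

If $T\ne T'$ in $\mathcal X_i$ had the same description, we could exchange the targets of their mappings without changing the savings. This would give
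$$\Delta_f(T,T'0)+\Delta_f(T',T0)\le\Delta_f(T,T0)+\Delta_f(T',T'0).$$
But $T$ ends with $1$, so it is a subsequence of $T0$ and not of $T'0$, and similarly for $T'$. N-duality gives the opposite strict inequality. Hence the descriptions are distinct, and
$$M_i\ge\frac{i-2}{2b}-2\kappa.$$

*Growth needs new dimensions.* Choose $I=(k+1)^c$, where the integer $c$ depends only on $\kappa$ and is so large that
$$i^{0.9}\le M_i\le i^{1.1}\quad\text{and}\quad D<i^{0.35}\qquad\text{for }I\le i<n.$$
Put $i_j=I^{3^j}$, and suppose that $i_D<n$. For $0\le j\le D$, choose a count vector $z_j$ attaining $M_{i_j}$. These vectors are non-zero, so $K>0$. They are also linearly dependent. Let $z_r$ be the first that lies in the span of its predecessors, so that $1\le r\le D$.

By (8), the coefficients expressing $z_r$ belong to
$$\mathcal P=\Big\{y\in\mathbb R^r:\ \sum_{j<r}y_j=1,\ \ \sum_{j<r}y_jz_j\ge0\Big\}.$$
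The injective linear map $y\mapsto\sum y_jz_j$ sends $\mathcal P$ into the bounded set $\{z\ge0:z\cdot\mathbf c=K\}$. So $\mathcal P$ is a polytope. On it, $\|\sum y_jz_j\|_1=\sum y_j\|z_j\|_1$ is linear and is maximised at a vertex.

A vertex solves a non-singular integer system consisting of $\sum y_j=1$ and $r-1$ equations that set a coordinate of $\sum y_jz_j$ to zero. Cramer's rule and Hadamard's inequality give $|y_j|\le\prod_{l<r,\,l\ne j}\|z_l\|_1$. Therefore
$$i_r^{0.9}\le\|z_r\|_1\le r\prod_{l<r}\|z_l\|_1\le D\,I^{1.1(3^r-1)/2}<D\,i_r^{0.55}<i_r^{0.9},$$
a contradiction. So $n\le I^{3^D}$, and $\log\log n=O(k)$. □

## 5 DISCUSSION AND COMPARISONS

The identity map is a linear recoding with a fixed number of labels, so Theorem 9 contains the two non-duality statements of (Emms and Franco-Penya, 2012). For LCS under linear recoding, we now know how far those statements extend.

- Under their own conditions on tables, they persist up to order $\log\log n$ labels and no further.
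- For metric tables and at least four input letters, neighbour non-duality persists up to $2^{n^{\Omega(1)}}$ labels, even if ties may be broken freely.

The second statement has a direct reading for classification. With fewer labels than Theorem 6 requires, there is a query with two candidate neighbours, one of them strictly preferred by LCS, on which the distance ties or prefers the other. This is a worst-case statement about a whole range of sequences. A small sample known in advance can always be handled with one label per item.

The conversion between score and cost for a fixed pair of sequences goes back to (Smith and Waterman, 1981). Equations (1) and (2) are a form of that bookkeeping. The bound $\omega(x,y)\le2g(y)$ also appears in work on metric edit distance, for example (Mader et al., 2026).

Under conditions on the similarity table, (Spiro and Macura, 2004) obtain the metric $\Theta(S,S)+\Theta(T,T)-2\Theta(S,T)$, and (Stojmirović and Yu, 2009) obtain the quasi-metric $\Theta(S,S)-\Theta(S,T)$. Emms and Franco-Penya observe that the first changes neighbour-orderings, while the second keeps them but gives up symmetry. Theorem 6 shows that a conversion of LCS with both advantages needs superpolynomially many labels on four or more input letters, even when linear recoding is allowed.

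Recodings between string metrics are studied in (Bhattacharya et al., 2024; 2025). These works give alphabet reductions, conversions between insertion–deletion and edit distance, and constant-rate embeddings of Hamming distance. The first also shows that a smaller alphabet forces some normalised distances to contract. Lemma 1 likewise rests on the fact that codes over few labels must share material. The difference is that those works start from a metric, whereas we start from a similarity on sequences of unequal length, and Theorem 6 asks only that its order be kept.

Several ingredients come from elsewhere.

- The mass equalisation in Theorem 8 is an analogue of the extra coordinate that equalises norms in inner-product search (Bachrach et al., 2014; Neyshabur and Srebro, 2015).
- The addressing by separators in Lemma 5 comes from the counting of subsequence classes in (Karandikar et al., 2015). Related lower bounds for sketching LCS are in (Bringmann and Ray Chaudhury, 2018). We repeat the separators and use codewords so that a failed look-up loses many letters.
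- The proof of Theorem 9 combines a fooling-set argument from communication complexity with the usual determinant bound on the vertices of a polytope.

Three matters are left unsettled. For metric weak N-duals of LCS, our lower exponent stays below $1/3$, while the upper exponent is $1/2$. For similarities with positive gap penalties, our lower bound covers affine duals only. Finally, the construction in Theorem 7(ii) is proved for sequences, and not for arbitrary trees.

## REFERENCES

Bachrach, Y., et al. (2014). Speeding up the Xbox recommender system using a Euclidean transformation for inner-product spaces. In *RecSys 2014*.

Bhattacharya, S., Dey, S., Goldenberg, E., and Koucký, M. (2024). Many flavors of edit distance. arXiv:2410.09877.

Bhattacharya, S., Dey, S., Goldenberg, E., Habib, M., Haeupler, B., Karthik C. S., and Koucký, M. (2025). Constant rate isometric embeddings of Hamming metric into edit metric. arXiv:2504.03605.

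Bringmann, K. and Ray Chaudhury, B. (2018). Sketching, streaming, and fine-grained complexity of (weighted) LCS. arXiv:1810.01238.

Emms, M. and Franco-Penya, H.-H. (2012). On order equivalences between distance and similarity measures on sequences and trees. In *ICPRAM 2012*, pages 15–24.

Karandikar, P., Kufleitner, M., and Schnoebelen, Ph. (2015). On the index of Simon's congruence for piecewise testability. *Information Processing Letters*, 115. arXiv:1310.1278.

Mader, E., Tavasoli, B., and Wang, J. (2026). A strongly subquadratic $(3+\varepsilon)$-approximation for weighted edit distance over arbitrary metrics. arXiv:2609.14873.

Neyshabur, B. and Srebro, N. (2015). On symmetric and asymmetric LSHs for inner product search. In *ICML 2015*.

Reed, I. S. and Solomon, G. (1960). Polynomial codes over certain finite fields. *Journal of the SIAM*, 8.

Smith, T. F. and Waterman, M. S. (1981). Comparison of biosequences. *Advances in Applied Mathematics*, 2.

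Spiro, P. A. and Macura, N. (2004). A local alignment metric for accelerating biosequence database search. *Journal of Computational Biology*, 11.

Stojmirović, A. and Yu, Y.-K. (2009). Geometric aspects of biological sequence comparison. *Journal of Computational Biology*, 16.

Tai, K.-C. (1979). The tree-to-tree correction problem. *Journal of the ACM*, 26.

Zhang, K. and Shasha, D. (1989). Simple fast algorithms for the editing distance between trees and related problems. *SIAM Journal on Computing*, 18.

## APPENDIX

**Proof of the look-up property (5).** Within a block of level $j$, the sub-block numbered $a_j$ has $ua_j$ copies of $\#_j$ before it and $u(r-1-a_j)$ after it. So $Q(a,F(a))$ is a subsequence of $U_F$. Its $du(r-1)$ separator letters are shared by every $Q(a,x)$. This gives the equality and the lower bound.

For the upper bound, suppose that a common subsequence of $Q(a,x)$ and $U_F$ omits fewer than $u$ letters of $Q(a,x)$. If $a_d>0$, it keeps more than $u(a_d-1)$ of the leading copies of $\#_d$. The last of these is then matched in or after the separator that precedes sub-block $a_d$. Symmetrically, if $a_d<r-1$, the first kept trailing copy is matched in or before the separator that follows sub-block $a_d$.

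All kept letters other than $\#_d$ are therefore matched inside sub-block $a_d$. Repeating the argument at levels $d-1,\dots,1$ shows that the kept letters of $x$ are matched inside $F(a)$. There are more than $\ell-u$ of them, so $x=F(a)$ by the choice of $\mathcal C$. □

**Proof that the table in Theorem 7(ii) is metric.** Put $g(\lambda)=0$ and $\omega(\lambda,x)=\omega(x,\lambda)=0$. Every entry is then $C^\Delta(x,y)=g(x)+g(y)-\omega(x,y)$. The table is symmetric and vanishes on the diagonal.

For distinct $x,y$ we have $0\le\omega(x,y)\le g(y)$, with one exception. If $y$ is an $\mathsf L$- or $\mathsf R$-label and $x$ is the $\mathsf Z$-label of its class, then $\omega(x,y)=2g(y)=g(x)$. All labels have positive mass, so all off-diagonal entries are positive.

An $\mathsf L$- or $\mathsf R$-label has a positive saving with only one other label. So $\omega(x,y)+\omega(y,z)\le2g(y)$ for all pairwise distinct $x,y,z$, and
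$$C^\Delta(x,y)+C^\Delta(y,z)-C^\Delta(x,z)=2g(y)-\omega(x,y)-\omega(y,z)+\omega(x,z)\ge0.$$
The cases with a repeated argument are immediate. □
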